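\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On Data Processing and the MMSE Single Crossing Point in Degraded MIMO Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the ``single crossing point'' theorem of Bustin, Payar\'o, Palomar and Shamai. Let $\bs{Q}(t)$ be the MMSE matrix of a Gaussian input minus that of any input with finite second moments. The theorem says that along a non-negative, non-decreasing path of parallel Gaussian channels, each eigenvalue of $\bs{Q}(t)$ crosses zero at most once. We show that $\bs{Q}(t)$ is congruent to an explicit non-decreasing matrix function, by one use of the fact that degrading an observation cannot reduce the MMSE. The proof takes no derivative and computes no matrix inverse. It applies without change to singular covariances and to non-diagonal \emph{degraded} paths, and it also gives the conditioned version of the theorem.
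\end{abstract}

\section{Introduction} \label{sec:introduction}
Mutual information and minimum mean-square error (MMSE) are closely tied in the Gaussian channel
\begin{equation} \label{eq:model}
\bs{Y} = \bs{H}\bs{X} + \bs{N},
\end{equation}
where the input $\bs{X}$ has finite second moments and $\bs{N}$ is an independent standard Gaussian vector. The I-MMSE relationship of Guo, Shamai and Verd\'u \cite{IMMSE}, in the form given by Palomar and Verd\'u \cite{Palomar}, reads
\begin{equation} \label{eq:gradient}
\nabla_{\bs{H}} I(\bs{X};\bs{Y}) = \bs{H}\bs{E},
\end{equation}
with $\bs{E}$ the MMSE matrix. A comparison of MMSEs can therefore be integrated into a comparison of mutual informations. One such comparison is the ``single crossing point'' property \cite[Prop.~16]{PROP}: in the scalar channel, the MMSE curve of any input crosses that of a Gaussian input at most once as \emph{snr} grows. It yields a converse for the Gaussian broadcast channel (BC).

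In \cite[Th.~1]{BPPS}, Bustin, Payar\'o, Palomar and Shamai found the vector counterpart. When $\bs{H}$ moves along a non-negative, non-decreasing diagonal path $\bs{R}(t)$, the property holds for each eigenvalue of the difference $\bs{Q}(t)$ of the two MMSE matrices. Their proof combines the Jacobian of the MMSE matrix \cite{Hessian}, Jensen's inequality, a generalized eigenvalue decomposition at each $t$, and derivatives of eigenvalues. The complete version \cite[Th.~6]{BPPSfull} relies on Rellich's theorem for these derivatives.

A shorter route is available through the monotonicity of inverses. In \cite[Th.~1]{RP} it is shown, by differentiation and Jensen's inequality, that $1/\mathrm{mmse}-\mathrm{snr}$ is non-decreasing, and the scalar crossing property is deduced. A matrix version of this monotonicity is due to Reeves, Pfister and Dytso \cite{RPD}, and a counterpart for the inverse Fisher information matrix was given by Ekrem and Ulukus \cite[Lemma~2]{EU}. To reach $\bs{Q}(t)$ along this route, one proves such an inequality, passes from the inertia of a difference of inverses to that of the difference itself, and treats singular matrices separately. This route does not need a diagonal channel, so we do not claim the non-diagonal extension as new.

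Our goal is a proof that needs none of these steps. The idea is to change the quantity being estimated. With $\bs{C}$ the covariance of the Gaussian input, consider
\begin{equation} \label{eq:idea}
\bs{V} = \bs{X} - \bs{C}\bs{H}^T\bs{N}.
\end{equation}
Given $\bs{Y}$, estimating $\bs{V}$ is the same as estimating $\bs{X}$, up to the invertible matrix $\bs{I}+\bs{C}\bs{H}^T\bs{H}$. Degrading $\bs{Y}$ cannot reduce the MMSE of $\bs{V}$. For the Gaussian input it does not increase it either, because then $\bs{V}$ is independent of $\bs{Y}$. Subtracting these two statements gives the theorem.

The ingredients have precedents. The independence just mentioned is the orthogonality principle. Data processing was used by Zamir \cite{Zamir} to prove the Fisher information inequality, and its MMSE form by Verd\'u and Guo \cite{EPI} to prove the entropy power inequality. Dytso \emph{et al.} \cite{MMPE} obtained the scalar crossing bound without derivatives, from a suboptimal estimator. Finally, for $\bs{C}=\bs{I}$ and $\bs{R}(t)=\sqrt{t}\,\bs{I}$, the monotonicity in Lemma~\ref{lem:monotone} below is implicit in stochastic analysis. By an identity recorded by Eldan and Mikulincer \cite[eq.~(17)]{EM}, our matrix function is then, up to a constant and a change of time, the covariance of the F\"ollmer drift, which is a martingale. What we add is the congruence for general $\bs{C}$ and $\bs{R}(t)$, its direct proof through (\ref{eq:idea}), and its use for the eigenvalues.

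Section~\ref{sec:definitions} fixes the notation and section~\ref{sec:preliminaries} lists the textbook facts we use. Section~\ref{sec:singleCrossing} contains the proof. Sections~\ref{sec:information} and~\ref{sec:application} are not needed for it; they check that the BC converse of \cite{BPPS} follows from the theorem as proved here.

\section{Definitions} \label{sec:definitions}
All vectors and matrices are real. For a random vector $\bs{V}$ with finite second moments and any observation $\bs{Y}$, define the matrix
\begin{equation*}
\mmse(\bs{V}|\bs{Y}) = \Cov\big(\bs{V} - \mathbb{E}\{\bs{V}|\bs{Y}\}\big).
\end{equation*}
Let $\bs{R}(t)$ be an $n\times n$ channel matrix, with $t$ in an interval. For an $n$-dimensional input $\bs{X}$ with finite second moments, put
\begin{equation*}
\bs{Y}(t) = \bs{R}(t)\bs{X}+\bs{N}, \qquad \bs{E}(t) = \mmse(\bs{X}|\bs{Y}(t)).
\end{equation*}
Let $\bs{E}_G(t)$ be the same matrix for a Gaussian input $\bs{X}_G$ with covariance $\bs{C}\succeq\bs{0}$, which may be singular and need not be related to $\Cov(\bs{X})$. The object of study is
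\begin{equation} \label{eq:Q}
\bs{Q}(t) = \bs{E}_G(t) - \bs{E}(t).
\end{equation}
The moment assumption is implicit in \cite{BPPS}, where the path starts at $\bs{R}(0)=\bs{0}$, so that $\bs{E}(0)=\Cov(\bs{X})$. The eigenvalues of a symmetric matrix are denoted $\lambda_1\geq\dots\geq\lambda_n$, and $\sgn$ takes the values $-1,0,1$.

\section{Preliminaries} \label{sec:preliminaries}
We first specify the paths. Call $\bs{R}(t)$ \emph{degraded} if for all $s<t$ there is a matrix $\bs{D}$ such that
\begin{equation} \label{eq:degraded}
\bs{R}(s) = \bs{D}\bs{R}(t), \qquad \bs{D}\bs{D}^T \preceq \bs{I}.
\end{equation}
No continuity is required. The paths of \cite{BPPS}, which are diagonal with non-negative, non-decreasing entries, are degraded: take $\bs{D}$ diagonal with entries $[\bs{R}(s)]_{ii}/[\bs{R}(t)]_{ii}$, reading $0/0$ as $0$.

Next we recall three rules for the MMSE and two for eigenvalues.

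\begin{lemma} \label{lem:rules}
Let $\bs{V}$, $\bs{W}$ and $g(\bs{Y})$ have finite second moments.
\begin{enumerate}
\item[(a)] For a fixed matrix $\bs{A}$,
\[ \mmse(\bs{A}\bs{V}+g(\bs{Y})|\bs{Y}) = \bs{A}\mmse(\bs{V}|\bs{Y})\bs{A}^T. \]
\item[(b)] If $\bs{Z}$ is a function of $(\bs{Y},\bs{N}')$, with $\bs{N}'$ independent of $(\bs{V},\bs{Y})$, then
\[ \mmse(\bs{V}|\bs{Y}) \preceq \mmse(\bs{V}|\bs{Z}), \]
with equality when $\bs{V}$ is independent of $\bs{Y}$.
\item[(c)] If $\bs{W}$ is independent of $(\bs{V},\bs{Y})$, then
\[ \mmse(\bs{V}+\bs{W}|\bs{Y}) = \mmse(\bs{V}|\bs{Y}) + \Cov(\bs{W}). \]
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) the estimation error is multiplied by $\bs{A}$, and in (c) it gains the independent term $\bs{W}-\mathbb{E}\{\bs{W}\}$. In (b), the estimator $\mathbb{E}\{\bs{V}|\bs{Y}\}=\mathbb{E}\{\bs{V}|\bs{Y},\bs{N}'\}$ has the smallest error matrix among all functions of $(\bs{Y},\bs{N}')$, and $\mathbb{E}\{\bs{V}|\bs{Z}\}$ is such a function. If $\bs{V}$ is independent of $\bs{Y}$, both sides of (b) equal $\Cov(\bs{V})$.
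\end{proof}

\begin{lemma}[{\cite[Secs.~4.3 and~4.5]{HJ}}] \label{lem:eig}
Let $\bs{A}$ and $\bs{B}$ be symmetric $n\times n$ matrices and let $1\leq i\leq n$.
\begin{enumerate}
\item[(a)] (Weyl) If $\bs{A}\preceq\bs{B}$, then $\lambda_i(\bs{A})\leq\lambda_i(\bs{B})$.
\item[(b)] (Sylvester) If $\bs{T}$ is invertible, then $\lambda_i(\bs{T}\bs{A}\bs{T}^T)$ and $\lambda_i(\bs{A})$ have the same sign.
\end{enumerate}
\end{lemma}

\section{Single Crossing Point of the Eigenvalues} \label{sec:singleCrossing}
The matrix $\bs{Q}(t)$ need not be monotone, but a congruent matrix is. Define
\begin{align}
\bs{T}(t) &= \bs{I}+\bs{C}\bs{R}(t)^T\bs{R}(t), \label{eq:T} \\
\bs{M}(t) &= \bs{T}(t)\bs{Q}(t)\bs{T}(t)^T. \label{eq:M}
\end{align}

\begin{lemma} \label{lem:monotone}
Along a degraded path, $\bs{M}(s)\preceq\bs{M}(t)$ for all $s<t$.
\end{lemma}
\begin{proof}
We write $s$ and $t$ as subscripts. Take $\bs{D}$ from (\ref{eq:degraded}) and let $\bs{F}=(\bs{I}-\bs{D}\bs{D}^T)^{1/2}$. Let $\bs{N}_t$ and $\bs{N}'$ be standard Gaussian, with $\bs{X},\bs{N}_t,\bs{N}'$ independent. Then $\bs{N}_s=\bs{D}\bs{N}_t+\bs{F}\bs{N}'$ is also standard Gaussian and independent of $\bs{X}$. The outputs $\bs{Y}_\tau=\bs{R}_\tau\bs{X}+\bs{N}_\tau$, $\tau\in\{s,t\}$, satisfy
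\begin{equation} \label{eq:coupling}
\bs{Y}_s = \bs{D}\bs{Y}_t+\bs{F}\bs{N}'.
\end{equation}
Put
\begin{align}
\bs{V}_\tau &= \bs{X}-\bs{C}\bs{R}_\tau^T\bs{N}_\tau = \bs{T}_\tau\bs{X}-\bs{C}\bs{R}_\tau^T\bs{Y}_\tau, \label{eq:V} \\
\bs{W} &= \bs{V}_t-\bs{V}_s = \bs{C}\bs{R}_t^T(\bs{D}^T\bs{N}_s-\bs{N}_t). \label{eq:W}
\end{align}
The pair $(\bs{W},\bs{N}_s)$ is jointly Gaussian and independent of $\bs{X}$, and its two members are uncorrelated because $\mathbb{E}\{\bs{N}_t\bs{N}_s^T\}=\bs{D}^T$. Hence $\bs{W}$ is independent of $(\bs{X},\bs{N}_s)$, and so of $(\bs{V}_s,\bs{Y}_s)$. Rules (a), (b), (c), (a) of Lemma~\ref{lem:rules}, in this order, give
\begin{align}
\bs{T}_t\bs{E}(t)\bs{T}_t^T &= \mmse(\bs{V}_t|\bs{Y}_t) \nonumber \\
&\preceq \mmse(\bs{V}_t|\bs{Y}_s) \nonumber \\
&= \mmse(\bs{V}_s|\bs{Y}_s)+\Cov(\bs{W}) \nonumber \\
&= \bs{T}_s\bs{E}(s)\bs{T}_s^T+\Cov(\bs{W}). \label{eq:chain}
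\end{align}
Now replace $\bs{X}$ by $\bs{X}_G$, which leaves $\bs{W}$ unchanged. The vectors $\bs{V}_t$ and $\bs{Y}_t$ become jointly Gaussian with cross-covariance $\bs{C}\bs{R}_t^T-\bs{C}\bs{R}_t^T=\bs{0}$. They are thus independent, and rule (b) holds with equality:
\begin{equation} \label{eq:chainG}
\bs{T}_t\bs{E}_G(t)\bs{T}_t^T = \bs{T}_s\bs{E}_G(s)\bs{T}_s^T+\Cov(\bs{W}).
\end{equation}
Subtracting (\ref{eq:chain}) from (\ref{eq:chainG}) proves the lemma.
\end{proof}

The theorem of \cite{BPPS} now follows.

\begin{theorem} \label{th:main}
Let $\bs{X}$ have finite second moments, let $\bs{C}\succeq\bs{0}$, and let $\bs{R}(t)$ be a degraded path, for example a diagonal path with non-negative, non-decreasing entries. Then for each $i$ the function $\sgn\lambda_i(\bs{Q}(t))$ is non-decreasing in $t$. In particular, each eigenvalue of $\bs{Q}(t)$ crosses zero at most once, and only from below.
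\end{theorem}
\begin{proof}
The matrix $\bs{T}(t)$ is invertible, since its determinant equals $|\bs{I}+\bs{R}(t)\bs{C}\bs{R}(t)^T|\geq 1$. By Lemma~\ref{lem:eig}(b), $\lambda_i(\bs{Q}(t))$ has the sign of $\lambda_i(\bs{M}(t))$. The latter is non-decreasing by Lemmas~\ref{lem:monotone} and~\ref{lem:eig}(a).
\end{proof}

Taking $i=n$ and $i=1$ gives the two cases used in applications.

\begin{corollary} \label{cor:definite}
In the setting of Theorem~\ref{th:main}, $\bs{Q}(t')\succeq\bs{0}$ implies $\bs{Q}(t)\succeq\bs{0}$ for $t\geq t'$, and $\bs{Q}(t')\preceq\bs{0}$ implies $\bs{Q}(t)\preceq\bs{0}$ for $t\leq t'$.
\end{corollary}

\begin{remark} \label{rem:conditioned}
Let $U$ be jointly distributed with $\bs{X}$, the pair being independent of the noise, and define
\begin{equation*}
\bs{E}^u(t)=\mmse(\bs{X}|\bs{Y}(t),U), \quad \bs{Q}^u(t)=\bs{E}_G(t)-\bs{E}^u(t).
\end{equation*}
Then $\bs{W}$ is independent of $(\bs{X},U,\bs{N}_s)$, so (\ref{eq:chain}) holds with $(\bs{Y}_\tau,U)$ as the observations, while (\ref{eq:chainG}) is untouched. Hence Lemma~\ref{lem:monotone}, Theorem~\ref{th:main} and Corollary~\ref{cor:definite} hold for $\bs{Q}^u(t)$.
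\end{remark}

\begin{remark}
Listing the eigenvalues by size loses nothing. Suppose they are labeled as any $n$ continuous functions, and one of these has $\mu(s)\geq0>\mu(t)$ with $s<t$. Let $t_0$ be the last zero of $\mu$ in $[s,t]$. Just after $t_0$, the eigenvalues that were negative at $t_0$ are still negative, and $\mu$ has joined them. But by Theorem~\ref{th:main} the number of negative eigenvalues cannot grow. This is the counting step of \cite{BPPS}. The same argument in reversed time, counting positive eigenvalues, excludes $\mu(s)>0\geq\mu(t)$.
\end{remark}

\section{Consequences for the Mutual Information} \label{sec:information}
Assume now that the degraded path is continuous and piecewise continuously differentiable, and consider the gap
\begin{equation*}
\Delta(t)=\tfrac12\log|\bs{I}+\bs{R}(t)\bs{C}\bs{R}(t)^T|-I(\bs{X};\bs{Y}(t)|U).
\end{equation*}

\begin{lemma} \label{lem:gap}
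If $\bs{Q}^u(t')\succeq\bs{0}$, then $\Delta$ is non-decreasing for $t\geq t'$. If $\bs{Q}^u(t')\preceq\bs{0}$, then $\Delta$ is non-increasing for $t\leq t'$.
\end{lemma}
\begin{proof}
By (\ref{eq:degraded}), $\bs{\Gamma}(t)=\bs{R}(t)^T\bs{R}(t)$ is non-decreasing, so its derivative $\bs{\Gamma}'(t)$ is positive semidefinite. Integrate (\ref{eq:gradient}) along the path, for $\bs{X}_G$ and for $\bs{X}$ given $U=u$, and average over $u$. This gives
\begin{equation*}
\Delta(t)-\Delta(s)=\frac12\int_s^t\tr\{\bs{\Gamma}'(\tau)\bs{Q}^u(\tau)\}\,d\tau.
\end{equation*}
In both cases the integrand has the required sign by Corollary~\ref{cor:definite} and Remark~\ref{rem:conditioned}.
\end{proof}

\section{Application: the Parallel Degraded Gaussian BC} \label{sec:application}
We close by recovering the converse of \cite{BPPS}, using the interpolation argument of \cite{BPPS,EU}. Let $\bs{Y}_k=\bs{H}_k\bs{X}+\bs{N}_k$, $k=1,2$, with standard Gaussian noises, diagonal matrices $\bs{0}\prec\bs{H}_1\preceq\bs{H}_2$, and the constraint $\mathbb{E}\{\bs{X}\bs{X}^T\}\preceq\bs{S}$. The single-letter description of the capacity region bounds the two rates by $I(U;\bs{Y}_1)$ and $I(\bs{X};\bs{Y}_2|U)$, where $U-\bs{X}-(\bs{Y}_1,\bs{Y}_2)$ is a Markov chain (see \cite[Th.~2]{EU}).

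Fix such a pair $(\bs{X},U)$ and take the piecewise linear path through $\bs{0},\bs{H}_1,\bs{H}_2$ at $t=0,1,2$, so that $\Delta(0)=0$. With $\bs{J}=\bs{I}-\bs{H}_1\bs{E}^u(1)\bs{H}_1^T$, the formula for the Gaussian MMSE gives, for every $\bs{C}\succeq\bs{0}$,
\begin{equation} \label{eq:J}
\bs{H}_1\bs{Q}^u(1)\bs{H}_1^T=\bs{J}-(\bs{I}+\bs{H}_1\bs{C}\bs{H}_1^T)^{-1}.
\end{equation}

For $\bs{C}=\bs{S}$ we have $\bs{Q}^u(0)\succeq\bs{0}$. Hence $\Delta(1)\geq0$ by Lemma~\ref{lem:gap}, and $\bs{Q}^u(1)\succeq\bs{0}$ by Corollary~\ref{cor:definite}. It follows that $(\bs{I}+\bs{H}_1\bs{S}\bs{H}_1^T)^{-1}\preceq\bs{J}\preceq\bs{I}$, so the equation $\bs{I}+\bs{H}_1\bs{C}_0\bs{H}_1^T=\bs{J}^{-1}$ defines a matrix with $\bs{0}\preceq\bs{C}_0\preceq\bs{S}$. For $\bs{C}=\bs{C}_0$, which may be singular, we have $\bs{Q}^u(1)=\bs{0}$, and Lemma~\ref{lem:gap} gives $\Delta(1)\leq0$.

By continuity, some $\bs{C}$ on the segment from $\bs{C}_0$ to $\bs{S}$ has $\Delta(1)=0$. Since $\bs{C}\succeq\bs{C}_0$, equation (\ref{eq:J}) gives $\bs{Q}^u(1)\succeq\bs{0}$, and so $\Delta(2)\geq0$. Writing $I(U;\bs{Y}_1)=I(\bs{X};\bs{Y}_1)-I(\bs{X};\bs{Y}_1|U)$ and bounding the first term by its Gaussian maximum, we obtain
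\begin{align*}
I(U;\bs{Y}_1) &\leq \frac12\log\frac{|\bs{I}+\bs{H}_1\bs{S}\bs{H}_1^T|}{|\bs{I}+\bs{H}_1\bs{C}\bs{H}_1^T|}, \\
I(\bs{X};\bs{Y}_2|U) &\leq \frac12\log|\bs{I}+\bs{H}_2\bs{C}\bs{H}_2^T|,
\end{align*}
with $\bs{0}\preceq\bs{C}\preceq\bs{S}$. The right-hand sides are the rates of Gaussian superposition coding.

\end{document}
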